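# A theoretical foundation for false discovery rate control of cross-linked peptides and other composite identifications

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

**Motivation:** A cross-linked peptide pair or a glycopeptide has several components, any of which may be wrong. The false discovery rate (FDR) of such identifications is estimated by target-decoy formulas that subtract some decoy counts. The "+1" correction that controls the FDR of single peptides does not cover these formulas, or components shared between identifications.

**Result:** We assume that correct components are always targets and that distinct incorrect components receive independent target/decoy labels with known odds. We also assume that each incorrect component occurs in at most $\Delta$ of the $n$ identifications, with $\Delta$ known. We prove that the FDR is controlled in finite samples by adding to the decoy estimate a margin computed from the data. The deterministic filter involves a large absolute constant, which we do not evaluate. A randomized version has an explicit constant. The margin is always $O(\sqrt{\Delta n})$, and we prove that any valid additive margin must have this order, on average, for some lists. Hence no constant correction works for cross-links, even when $\Delta=1$. Nevertheless, on every data set in which a fixed fraction of the list passes at some level, our margin is only $O(\Delta)$ at most of the higher admissible levels.

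## 1 INTRODUCTION

Tandem mass spectrometry is increasingly used to identify molecules that consist of more than one sequence. In cross-linking experiments, a spectrum is matched to a pair of peptides, which reveals a contact within or between proteins (Walzthoeni, et al., 2012; Yang, et al., 2012). In glycoproteomics, a spectrum is matched to a peptide and a glycan (Liu, et al., 2017). We call such matches composite identifications. A composite identification is correct only if all of its components are correct.

The reliability of a list of identifications is measured by the FDR, the expected value of the false discovery proportion (FDP) (Benjamini and Hochberg, 1995). It is usually estimated by target-decoy search (Elias and Gygi, 2007). For single peptides whose incorrect matches have independent fair labels, He, et al. (2015) and Barber and Candès (2015) proved that adding 1 to the decoy count turns this estimate into a filter that controls the FDR. The 1 cannot in general be reduced (He, et al., 2015; Rajchert and Keich, 2023).

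A cross-link may have two target peptides (TT), one target and one decoy (TD), or two decoys (DD). The standard FDR estimate is

$$(N_{TD}-N_{DD})/N_{TT}, \tag{1}$$

where the counts are taken above a score threshold (Walzthoeni, et al., 2012; Fischer and Rappsilber, 2017). The subtraction is needed because $N_{TD}$ counts, on average, each TT link with two incorrect peptides twice. In practice, one takes the lowest threshold at which Eq. (1) does not exceed the desired level. To our knowledge, no finite-sample guarantee is known for this filter or for a corrected form of it.

There are two obstacles. First, the estimate has negative terms, and incorrect links are of two unobserved kinds with different label distributions. Second, links that share an incorrect peptide have dependent labels. Dependence of this kind already defeats the +1 correction for redundant spectra of single peptides (He, et al., 2015; Lin, et al., 2022).

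Earlier work addresses parts of the problem. The joint mirror procedure treats composite null hypotheses under independence, using the analogue of $N_{TD}$ without the subtraction (Deng, et al., 2024). For unequal nonnegative decoy weights, Lee, et al. (2026) bound the FDR of the corrected filter up to an inflation factor. Gu and He (2024) treat labels that are dependent within disjoint groups. Zhang (2026) lowers the nominal level according to the conditional odds of a label given all others, which can be infinite when labels are shared. Nguyen and Fithian (2025) control the FDR under a known dependency graph, but require $p$-values.

In this work, we overcome both obstacles at the nominal FDR level. We show that any bounded decoy estimate that is locally unbiased, in a sense defined below, can be converted into an FDR-controlling filter. We determine the worst-case order of the correction that this requires. We also show, with no model for the scores, that our correction is much smaller than this worst case at most levels.

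## 2 THEORETICAL ANALYSIS

### 2.1 FDR of composite identifications

Number the identifications $1,\dots,n$ in order of decreasing score. Each consists of one or more distinct components. We condition on the scores, on which components are correct, and on which identifications share them. A sequence that is a correct match in one place and an incorrect match in another is regarded as two components.

*Component Assumption.* Every correct component is a target. Distinct incorrect components have independent labels. If component $j$ is incorrect, it is $r_j$ times as likely to be a decoy as a target, where $r_j\ge1$ is known. Each incorrect component belongs to at most $\Delta$ identifications, where $\Delta$ is a known integer between 1 and $n$.

Equal-size target and decoy databases correspond to $r_j=1$. Correct components may be shared without limit.

Let $t_i=1$ if all components of identification $i$ are targets, and $t_i=0$ otherwise. Let $v_i=1$ if $t_i=1$ and the identification is incorrect, and $v_i=0$ otherwise. Put $T_k=\sum_{i\le k}t_i$ and $V_k=\sum_{i\le k}v_i$. A filter with cut-off $K$ retains the identifications $i\le K$ with $t_i=1$. Its FDR is

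$$E\left[V_K/\max\{T_K,1\}\right].$$

### 2.2 FDR estimation

If $B$ is the set of decoy components of identification $i$, give it the weight

$$w_i=(-1)^{|B|+1}\prod_{j\in B}r_j^{-1}\quad(B\neq\emptyset),\qquad w_i=0\quad(B=\emptyset). \tag{2}$$

Put $W_k=\sum_{i\le k}w_i$. For cross-links with $r_j=1$, $W_k/T_k$ is Eq. (1). Our control theorem uses only the following property.

*Local Balance Assumption.* The weights take finitely many values in $[-1,1]$, and $w_i=0$ when $t_i=1$. For each $i$ there is a nonrandom set $N_i\ni i$ with $|N_i|\le\Delta$ such that

$$E\left[v_i-w_i\mid (t_j,v_j,w_j),\ j\notin N_i\right]=0. \tag{3}$$

The sets $N_i$ may overlap and need not be known. The next theorem is a conditional form of the usual inclusion–exclusion argument.

*Theorem 1 (FDR Estimation Theorem). Under the Component Assumption, the weights in Eq. (2) satisfy the Local Balance Assumption. They are the only functions of $B$ for which $E(w_i)=E(v_i)$ whichever components are incorrect.*

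Proof. For a correct identification, $v_i=w_i=0$. For an incorrect one, $v_i-w_i=\prod_j\epsilon_j$, where the product is over its components, $\epsilon_j=1$ for a target and $\epsilon_j=-1/r_j$ for a decoy. Choose one incorrect component $j$, and let $N_i$ consist of the identifications containing it. Given all other component labels, $\epsilon_j$ has mean zero and everything outside $N_i$ is fixed. This gives Eq. (3).

If $J$ is the set of incorrect components, unbiasedness of a weight $w(B)$ means that

$$\sum_{B\subseteq J}w(B)\prod_{j\in B}r_j=\mathbb 1(J\ne\emptyset).$$

These equations determine $w(J)$ by induction on $|J|$. ■

### 2.3 FDR control

The obvious way to correct Eq. (1) fails badly.

*Proposition 1. For every $\alpha>0$, filtering at the lowest score with $(N_{TD}-N_{DD}+1)/N_{TT}\le\alpha$ can give an FDR of at least $1/8$, even when $\Delta=1$ and all $r_j=1$.*

Proof. Let both peptides of every link be incorrect and unshared. With probability $1/8$, the first two links are TT and DD in some order. The corrected estimate is then 0 at the second link, so a nonempty list with FDP 1 is retained. ■

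We now define our filter. Let $0<\alpha<1$, and fix $\lambda\in[\alpha,1]$ in advance. Put

$$\widehat W_k=\max\{W_k,\ \lambda(k-T_k)\},\qquad G_k=\alpha T_k-\widehat W_k. \tag{4}$$

The second term in the maximum guards against extreme cancellation. For cross-links with $r_j=1$ and $\lambda=1/4$, it has no effect unless $N_{DD}>0.6N_{TD}$, whereas $E(N_{DD})\le0.5E(N_{TD})$.

For real $y$, let

$$K(y)=\max\{k\ge1\mid G_k\ge y\}, \tag{5}$$

with $K(y)=0$ if there is no such $k$. This is the usual cut-off when the margin $y$ is added to the decoy estimate. The +1 filter for single peptides with $r_j=1$ is $K(1)$.

For $y>0$, the number $D(y)=K(-y)-K(y)$ counts the entries whose acceptance would be in doubt if the estimate were uncertain by $y$. For a constant $C$, define

$$H=H_C=\inf\left\{h\ge C\Delta\ \Big|\ D(y)\le\frac{hy}{C\Delta}\ \text{ for all }y>h\right\}. \tag{6}$$

This margin depends only on the observed labels. It satisfies $H\ge\sqrt{C\Delta D(H)}$. Thus it is scaled to the estimation error on the doubtful part of the list, which may be far shorter than the retained part.

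*Theorem 2 (FDR Control Theorem). Suppose that the Local Balance Assumption holds.*

*(a) There is an absolute constant $C_0$ such that, for every $C\ge C_0$, the deterministic cut-off $K(H_C)$ has FDR at most $\alpha$.*

*(b) Let $Z=U^{-1/2}$, where $U$ is uniform on $(0,1)$ and independent of the data. The cut-off $K(ZH_{14})$ has FDR at most $\alpha$. This remains true if "$=0$" in Eq. (3) is weakened to "$\le0$".*

The constant $C_0$ does not depend on $n$, $\Delta$, $\alpha$, $\lambda$ or the number of components. In (b), the average margin given the data is $2H_{14}$.

The proof is given in Supplementary Information, Section 1. The idea of (a) is as follows. One label can move $K(H)$ a long way, but it has little effect on the average of $K(y)$ over $H/2\le y\le H$. Eq. (3) therefore makes the error $V_k-W_k$ nearly unbiased at the averaged cut-off. The two cut-offs lie in a common short stretch of the list. We show that the error fluctuates little on this stretch, even though its position is chosen by the data.

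The margin cannot be replaced by a constant.

*Theorem 3 (Optimal FDR Control Theorem). Fix $\alpha\in(0,1)$, and define $K(y)$ either with $W_k$ in place of $\widehat W_k$ or with a fixed $\lambda\in[\alpha,1/3]$. There are $\gamma>0$ and $n_0$ with the following property. Whenever $n/\Delta$ is an integer at least $n_0$, some list of $n$ cross-links satisfies the Component Assumption with all $r_j=1$, and on this list $K(c)$ has FDR greater than $\alpha$ for every margin $c\ge0$ with*

$$E(c)\le\gamma\sqrt{\Delta n}.$$

*The margin may depend on the data in any way and may be randomized.*

The proof is given in Supplementary Information, Section 2. For $\Delta>1$ the list contains repeated links, as it would at the spectrum level. For $\Delta=1$, the theorem shows that going from one component to two raises the necessary worst-case correction from 1 to order $\sqrt n$.

## 3 THE COST OF FDR CONTROL

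The following bounds hold for every realized data set. The first matches Theorem 3 up to a constant factor at fixed $\alpha$. The second shows that large margins occur only at exceptional levels.

*Theorem 4 (Margin Theorem). Fix the labels, $\lambda$ and $C$.*

*(a) $H\le\max\{C\Delta,\sqrt{C\Delta n}\}$.*

*(b) Suppose that some rank $k_0$ has $T_{k_0}=m\ge1$ and $\widehat W_{k_0}\le\alpha_0m$. For every $h\ge C\Delta$, the set of levels $\alpha\in[\alpha_0,\lambda]$ at which $H>h$ has Lebesgue measure at most*

$$\frac{4C\Delta}{h}\cdot\frac nm.$$

Proof. Part (a) follows from $D(y)\le n$.

For (b), put $q_k=\alpha_0$ for $k\le k_0$ and $q_k=\min_{j\ge k}\widehat W_j/T_j$ for $k>k_0$. Let $\nu$ place a unit mass at each of $q_1,\dots,q_n$. It does not depend on $\alpha$.

Suppose $K(y)<k\le K(-y)$. If $k>k_0$, then $G_j\ge-y$ for some $j\ge k$, while $G_j<y$ and $T_j\ge m$ for all $j\ge k$. Hence $|q_k-\alpha|\le y/m$. If $k\le k_0$, then $0\le(\alpha-\alpha_0)m\le G_{k_0}<y$, which gives the same conclusion. Therefore

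$$D(y)\le\nu\big([\alpha-y/m,\ \alpha+y/m]\big).$$

If $H>h$, then $D(y)>hy/(C\Delta)$ for some $y$. So $\alpha$ is the center of an interval $I$ with $\nu(I)>\tau|I|$, where $\tau=hm/(2C\Delta)$. By the Hardy–Littlewood inequality on the line, the set of such centers has measure at most $2\nu(\mathbb R)/\tau=2n/\tau$. ■

If $H\le h$ and $\alpha-h/m\ge\alpha_0$, then $K(H)$ retains everything that the uncorrected cut-off $K(0)$ retains at level $\alpha-h/m$. Suppose that $m$ is a fixed fraction of $n$. Rigorous control then costs a reduction in level of $O(\sqrt{\Delta/n})$ at worst. Outside a set of levels of measure $\varepsilon$, it costs $O(\Delta/(\varepsilon n))$.

## 4 DISCUSSION

We have shown that the subtractive estimates used for composite identifications support finite-sample FDR control when sharing of incorrect components is bounded. Theorem 2 also covers two simpler settings. With one component per identification, it controls the spectrum-level FDR when redundant incorrect spectra share a label in independent groups of size at most $\Delta$. With $\Delta=1$, it allows the decoy odds to differ between identifications.

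Several ideas in the proofs come from elsewhere. Hiding a label, or its neighborhood, before using its conditional distribution follows Barber, et al. (2020) and Nguyen and Fithian (2025). The margin is modeled on smooth sensitivity (Nissim, et al., 2007) and on localized fixed points in empirical process theory (Bartlett, et al., 2005). That stable selection causes little bias is a principle of adaptive data analysis (Dwork, et al., 2015). Lemma 2 below adapts Stein's method for moment bounds (Chatterjee, 2007).

The results have limits. We have not analyzed experimental spectra. The constant $C_0$ given by the proof is large, and even the constant 14 is too costly for small data sets. Theorem 3 concerns cut-offs of the form $K(c)$, not every conceivable filter. Finally, the Component Assumption may fail when scores are trained on the labels. Finding practical constants, and replacing $\Delta$ by an average multiplicity, remain open problems.

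---

# *Supplementary Information*

## Section 1 | Proof of Theorem 2

### ➢ Formalization

Let $\mathcal L$ be the finite set of possible values of the pairs $(t_i,w_i)$, together with $(1,0)$. A *pattern* is any element of $\mathcal L^n$, whether or not it can occur. The distance between two patterns is the number of entries in which they differ. The quantities $G_k$, $K(y)$, $D(y)$ and $H$ are functions of a pattern $x$, and primes denote their values at $x'$.

Let $X$ be the observed pattern, and let $X^{(i)}$ be $X$ with its entries in $N_i$ overwritten by $(1,0)$. Put $\xi_i=v_i-w_i\in[-1,1]$ and $M_k=\sum_{i\le k}\xi_i$. By Eq. (3), $E[\xi_iF]=0$ whenever $F$ is a function of $X^{(i)}$ and $(\xi_j)_{j\notin N_i}$.

We write $\lesssim$ and $\asymp$ for bounds up to absolute constants. These constants do not depend on $C$.

### ➢ Lemma 1

*Lemma 1.* For all $y>H$, $D(y)\le Hy/(C\Delta)$. If $x$ and $x'$ are at distance at most $d$, then

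$$|G'_k-G_k|\le2d,\qquad K(y+2d)\le K'(y)\le K(y-2d),\qquad|H'-H|\le2d.$$

*Proof of Lemma 1.* The first claim follows by letting $h$ decrease to $H$ in Eq. (6). Next, $G_k$ is the minimum of two sums whose terms lie in $[-1,1]$ and depend on one entry each. This gives the bounds on $G'$ and $K'$. For $y>H+2d$,

$$D'(y)\le D(y+2d)\le\frac{H(y+2d)}{C\Delta}\le\frac{(H+2d)y}{C\Delta}.$$

Thus $H'\le H+2d$, and the reverse bound follows by symmetry. ■

### ➢ Lemma 2

*Lemma 2.* Let $\mathcal E$ be a nonempty set of patterns and $\delta\ge\Delta$. Let $\mathcal E^+$ be the set of patterns within distance $2\delta$ of $\mathcal E$. For integers $a\ge0$ and $m\ge1$,

$$E\Big[\mathbb 1(X\in\mathcal E)\max_{a\le k\le a+m}|M_k-M_a|^4\Big]\lesssim\Big(\sqrt{m\Delta}+\frac{m\Delta}{\delta}\Big)^4P(X\in\mathcal E^+),$$

where ranks are restricted to $0,\dots,n$. The same bound holds with both exponents 4 replaced by 1.

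*Proof of Lemma 2.* We may assume $P(X\in\mathcal E^+)>0$. Fix a nonempty set $J$ of ranks, and put

$$M=\sum_{j\in J}\xi_j,\qquad M^{(i)}=\sum_{j\in J\setminus N_i}\xi_j,\qquad\sigma=\sqrt{|J|\Delta},\qquad\mu=|J|\Delta/\delta,\qquad s=\sigma+\mu.$$

Let $\psi$ and $\psi_i$ be the values of $\max\{0,1-\operatorname{dist}(\cdot,\mathcal E)/\delta\}$ at $X$ and $X^{(i)}$. Both vanish when $X\notin\mathcal E^+$. Moreover,

$$|\psi-\psi_i|\le\Delta/\delta,\qquad|M-M^{(i)}|\le\min\{\Delta,|J|\}\le\sigma.$$

Put $Q=\psi|M|$. Then $\psi_i|M|\le Q+\mu$. By Eq. (3),

$$E(Q^4)=\sum_{i\in J}E\Big[\xi_i\big(\psi^4M^3-\psi_i^4(M^{(i)})^3\big)\Big].$$

The difference in parentheses has absolute value at most

$$|\psi^4-\psi_i^4||M|^3+\psi_i^4|M^3-(M^{(i)})^3|\le\frac{4\Delta}{\delta}(Q+s)^3+3\Delta(Q+s)^2.$$

Let $u^4=E(Q^4\mid X\in\mathcal E^+)$. Summing over $i$ and using the Jensen and Minkowski inequalities gives

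$$u^4\le4s(u+s)^3+3s^2(u+s)^2.$$

If $u\ge7s$, the right side is at most $(2240/2401)u^4$, a contradiction. Since $\psi=1$ on $\mathcal E$,

$$\|\mathbb 1(X\in\mathcal E)M\|_4\le7s\,P(X\in\mathcal E^+)^{1/4}.$$

Now take $m\le2^q<2m$. Each $M_k-M_a$ is a sum over dyadic blocks, with at most one block of each length $2^g$, $0\le g\le q$. There are at most $2^{q-g}$ blocks of that length. Hence the $L^4$ norm of the maximum on $\mathcal E$ is at most

$$7P(X\in\mathcal E^+)^{1/4}\sum_{g=0}^q2^{(q-g)/4}\Big(\sqrt{2^g\Delta}+\frac{2^g\Delta}{\delta}\Big).$$

Summing the two geometric series proves the first claim. The second follows from Hölder's inequality and $\mathcal E\subseteq\mathcal E^+$. ■

### ➢ Proof of Theorem 2(a)

Assume $C\ge10^4$. For each pattern, define

$$K=K(H),\qquad\rho=H/\sqrt C,\qquad\ell=\rho^2/\Delta,\qquad S=\max\{T_K,\ell\}.$$

Then $100\Delta\le\rho\le\min\{H,\ell\}/100$, and Lemma 1 gives

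$$K(-2H)-K(2H)\le2\ell. \tag{S1}$$

If $K>0$, then $\alpha T_K\ge\lambda(K-T_K)$, so $K\le2T_K$. Hence $S\asymp\max\{K,\ell\}$ for every pattern.

Call a pattern *active* if $K(H/4)>0$, and put

$$\Lambda=E\left[\frac\rho S\,\mathbb 1(X\text{ is active})\right].$$

**Step 1: the gain from the margin.** If $K>0$, then $X$ is active and

$$FDP-\alpha\le\frac{M_K-H}{T_K}\le\frac{M_K-H}{S}+R,$$

where $R=\max\{M_K-H,0\}/T_K$ if $K>0$ and $T_K<\ell$, and $R=0$ otherwise.

If $K=0$ and $X$ is active, then $H/(4\alpha)\le K(H/4)\le2\ell$ by Eq. (S1). So $FDP-\alpha=-\alpha\le-H/(8S)$. If $X$ is not active, then $FDP=0$. Since $M_0=0$, these cases give

$$FDR-\alpha\le E(M_K/S)+E(R)-\frac{\sqrt C}{8}\Lambda. \tag{S2}$$

It suffices to prove that $E(M_K/S)+E(R)\lesssim\Lambda$.

**Step 2: an averaged cut-off.** Define

$$\bar K=\left\lceil2\int_{1/2}^1K(zH)\,dz\right\rceil,\qquad\bar S=\max\{T_{\bar K},\ell\}.$$

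By Eq. (S1), $K\le\bar K\le K(H/2)\le K+2\ell$. Thus $S\le\bar S\le S+2\ell$ and $\bar K\le4S$.

Let $x'$ be within distance $\Delta$ of $x$. For $1/2\le z\le1$, Lemma 1 places both $K'(zH')$ and $K(zH)$ between $K(zH+4\Delta)$ and $K(zH-4\Delta)$. Therefore

$$|\bar K'-\bar K|\le1+\frac2H\int_{H/2}^H\big[K(y-4\Delta)-K(y+4\Delta)\big]dy.$$

The integral is the difference of two integrals of $K$ over subintervals of $[-2H,2H]$ of length $8\Delta$. By Eq. (S1), it is at most $16\Delta\ell$. Hence

$$|\bar K'-\bar K|\le1+32\rho/\sqrt C\le\rho.$$

Also $|\ell'-\ell|\le5H/C\le\rho$, so $|\bar S'-\bar S|\le2\rho\le\bar S/2$. If $x$ is not active, then $K(H/2-4\Delta)=0$, so $\bar K=\bar K'=0$.

Put $f_i=\mathbb 1(i\le\bar K)/\bar S$. By Eq. (3),

$$E(M_{\bar K}/\bar S)=\sum_iE\Big[\xi_i\big(f_i(X)-f_i(X^{(i)})\big)\Big].$$

The indicator in $f_i$ can change only if $|i-\bar K|\le\rho$, and each such change contributes $\lesssim1/S$. The change of denominator contributes $\lesssim\rho/S^2$ for each of the at most $4S$ indices $i\le\bar K$. Nothing changes when $X$ is not active. Thus

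$$E(M_{\bar K}/\bar S)\lesssim\Lambda. \tag{S3}$$

**Step 3: a partition with bounded overlap.** For integers $p,j\ge0$, put $\delta=2^p$ and $L=\delta^2/\Delta$, and define

$$\mathcal E_{p,j}=\{x\mid\bar K>0,\ \ \delta\le\rho<2\delta,\ \ jL\le K<(j+1)L\}.$$

These sets partition the patterns with $\bar K>0$. We consider only the nonempty ones, on which $\delta\ge\Delta$ and $L\le\ell<4L$.

Let $x\in\mathcal E_{p,j}$, and let $x'$ be within distance $2\delta\le H/50$ of $x$. Lemma 1 and Eq. (S1) give

$$|H'-H|\le H/25,\qquad|K'(H')-K(H)|\le2\ell\le8L,\qquad K'(H'/4)\ge K(H/2)>0.$$

Thus every pattern in $\mathcal E_{p,j}^+$ is active and satisfies

$$\rho\asymp\delta,\qquad(j-8)L\le K\le(j+9)L,\qquad S\asymp(j+1)L.$$

The first two relations show that each pattern lies in only a bounded number of the sets $\mathcal E^+_{p,j}$. Consequently,

$$\sum_{p,j}\pi_{p,j}\lesssim\Lambda,\qquad\text{where }\ \pi_{p,j}=\frac{\delta}{(j+1)L}P(X\in\mathcal E_{p,j}^+). \tag{S4}$$

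**Step 4: returning to $K$.** We have

$$\frac{M_K}{S}-\frac{M_{\bar K}}{\bar S}\le\frac{|M_K-M_{\bar K}|}{S}+\frac{2\ell|M_{\bar K}|}{S^2}.$$

On $\mathcal E_{p,j}$, both $K$ and $\bar K$ lie in $[jL,(j+9)L]$. Apply Lemma 2 to this interval and to $[0,(j+9)L]$. Since $L\Delta=\delta^2$,

$$E\big[\mathbb 1(X\in\mathcal E_{p,j})|M_K-M_{\bar K}|\big]\lesssim\delta\,P(X\in\mathcal E_{p,j}^+),$$

$$E\big[\mathbb 1(X\in\mathcal E_{p,j})|M_{\bar K}|\big]\lesssim(j+1)\delta\,P(X\in\mathcal E_{p,j}^+).$$

So $\mathcal E_{p,j}$ contributes $\lesssim\pi_{p,j}$ to $E(M_K/S-M_{\bar K}/\bar S)$. Outside these sets, $K=\bar K=0$. Eq. (S3) and Eq. (S4) now give $E(M_K/S)\lesssim\Lambda$.

**Step 5: short lists.** If $R>0$, then $X$ lies in some $\mathcal E_{p,j}$ and $1\le K<2\ell<8L$. Hence $j\le7$ and

$$R\le\frac{M_K^4}{H^3T_K}\le\frac{2M_K^4}{\delta^3K}.$$

Split according to $2^{q-1}<K\le2^q$, where $1\le2^q\le16L$. In this range $2^q\Delta/\delta\le4\sqrt{2^q\Delta}$, so Lemma 2 gives

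$$E\big[\mathbb 1(X\in\mathcal E_{p,j})R\big]\lesssim\sum_q\frac{(2^q\Delta)^2}{\delta^32^q}P(X\in\mathcal E^+_{p,j})\lesssim\frac{L\Delta^2}{\delta^3}P(X\in\mathcal E^+_{p,j})\lesssim\pi_{p,j}.$$

The last step uses $L\Delta^2/\delta^3=\delta/L$. By Eq. (S4), $E(R)\lesssim\Lambda$.

We have shown that $E(M_K/S)+E(R)\le C_1\Lambda$ for an absolute constant $C_1$. By Eq. (S2), the theorem holds with $C_0=\max\{10^4,64C_1^2\}$. ■

### ➢ Proof of Theorem 2(b)

Now let $C=14$ and $K=K(ZH)$. Write $E_Z$ and $P_Z$ for expectation and probability over $Z$ with the pattern fixed. Define

$$f_i(x)=E_Z[\mathbb 1(K\ge i)/T_K],\qquad u_i(x)=\max\{f_i(x')\mid x'=x\text{ outside }N_i\},$$

where the ratio is 0 if $K=0$. The function $u_i$ is nonnegative and depends only on entries outside $N_i$. The one-sided form of Eq. (3) therefore gives

$$FDR=E\sum_iv_if_i(X)\le E\sum_iv_iu_i(X)\le E\sum_iw_iu_i(X).$$

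It suffices to prove that $\sum_iw_iu_i\le\alpha$ for every pattern.

Fix $x$, and let $x'$ be any pattern within distance $\Delta$ of it. Put

$$a_i=1-t_i,\qquad A_k=k-T_k,\qquad K_*=K(\Delta),\qquad Y_k=\max\{H,G_k,\dots,G_n\}.$$

**Step 1: the law of the cut-off is stable.** Since $P(Z>z)=z^{-2}$ for $z\ge1$,

$$s_k:=P_Z(K<k)=(H/Y_k)^2,\qquad s_{n+1}:=1.$$

By Lemma 1, passing to $x'$ changes $H$ and $Y_k$ by factors within $1\pm2\varepsilon$, where $\varepsilon=\Delta/H\le1/14$. Hence

$$|s_k'-s_k|\le\frac{8\varepsilon}{(1-2\varepsilon)^2}s_k\le\eta s_k,\qquad\eta=11\Delta/H. \tag{S5}$$

For $k>K_*$ we have $s_k=s'_k=1$, because $G_j<\Delta$ and $G'_j<3\Delta$ for all $j\ge k$.

**Step 2: a common bound on denominators.** Define the nondecreasing sequence

$$b_0=(Y_1-2\Delta)/\alpha,\qquad b_k=\max\{T_k-\Delta,\ A_k,\ b_0\}.$$

We claim that $T'_k\ge b_k$ whenever $K'(ZH')=k\ge1$. Clearly $T'_k\ge T_k-\Delta$. Since $G'_k\ge H'$ and $\lambda\ge\alpha$, we have $T'_k\ge A'_k+H'/\alpha\ge A_k$. Finally, the maximum of $G'$ is at least $ZH'$, so it is attained at a rank $j\le k$. Thus $\alpha T'_k\ge G'_j=Y'_1\ge Y_1-2\Delta$, which proves the claim.

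Summation by parts now gives

$$f_i(x')\le\sum_{k=i}^n\frac{s'_{k+1}-s'_k}{b_k}=\frac1{b_n}-\frac{s'_i}{b_i}+\sum_{k=i+1}^ns'_k\Big(\frac1{b_{k-1}}-\frac1{b_k}\Big).$$

By Eq. (S5),

$$u_i\le E_Z\frac{\mathbb 1(K\ge i)}{b_K}+\eta\left[\frac{s_i\mathbb 1(i\le K_*)}{b_i}+\sum_{i<k\le K_*}s_k\Big(\frac1{b_{k-1}}-\frac1{b_k}\Big)\right].$$

Multiply by $a_i$, sum over $i$, and use $A_{k-1}\le b_{k-1}$:

$$\sum_ia_iu_i\le E_Z\frac{A_K}{b_K}+\eta\sum_{k\le K_*}s_k\frac{a_k+b_k-b_{k-1}}{b_k}.$$

Because $s_k=P_Z(K<k)$ and $K\le K_*$, the last sum is at most

$$E_Z\big[(A_{K_*}-A_K+b_{K_*}-b_K)/b_K\big].$$

If $K_*>0$, then $G_{K_*}\ge\Delta$ implies $A_{K_*}\le T_{K_*}-\Delta$. Hence $b_{K_*}-b_K\le T_{K_*}-T_K$, which also holds when $K_*=0$. Therefore

$$\sum_ia_iu_i\le E_Z\frac{A_K+\eta(K_*-K)}{b_K}. \tag{S6}$$

**Step 3: the margin covers the error.** Since $w_i\le a_i$ and $u_i\ge f_i$, we have $w_iu_i\le(w_i-a_i)f_i+a_iu_i$. With Eq. (S6), this gives $\sum_iw_iu_i\le E_Z(\Psi)$, where

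$$\Psi=\mathbb 1(K>0)\left[\frac{W_K}{T_K}+\frac{A_K}{b_K}\cdot\frac{T_K-b_K}{T_K}\right]+\frac{\eta(K_*-K)}{b_K}.$$

Suppose $K>0$, and put $c=ZH>H$. Then $W_K\le\alpha T_K-c$ and $T_K\ge c\ge14\Delta$. So $b_K\ge T_K-\Delta\ge13T_K/14$. Also $A_K\le b_K$ and $K_*-K\le D(c)\le Hc/(14\Delta)$. Thus

$$\Psi\le\alpha-\frac c{T_K}\Big(1-\frac1{14}-\frac{11}{13}\Big)\le\alpha.$$

Suppose $K=0$. For every $y>Y_1$ we have $K(y)=0$, so $K_*\le D(y)\le Hy/(14\Delta)$. Hence $K_*\le HY_1/(14\Delta)$. Since $b_0\ge12Y_1/(14\alpha)$, we obtain $\Psi\le11\alpha/12$. ■

## Section 2 | Proof of Theorem 3

### ➢ Construction

First take $\Delta=1$ and $G_k=\alpha T_k-W_k$. Put $a=(1-\alpha)/\alpha$ and $N=\lfloor n/(9+3a)\rfloor$. No incorrect peptide is shared, and the list has five consecutive blocks.

| Block | Number of links | Incorrect peptides per link | Mean increment of $G$ |
|---|---|---|---|
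| I | $s=\lfloor aN\rfloor$ | 0 | $\alpha$ |
| II | $4N$ | 1 | $-(1-\alpha)/2$ |
| III | $4N$ | 2 | $-(1-\alpha)/4$ |
| IV | $\lfloor2aN\rfloor$ | 0 | $\alpha$ |
| V | the remaining $N+O(1)$ | 1 | $-(1-\alpha)/2$ |

Let $k_1=s+2N$, and let $k_2$ be the last rank of block IV. Up to an error $O(1)$, the mean of $G_k$ is positive before $k_1$, zero at $k_1$ and $k_2$, and negative elsewhere. Constants in this section may depend on $\alpha$ and $\lambda$. We keep the notation $\xi_i=v_i-w_i$ and $M_k=V_k-W_k$.

### ➢ Lemma 3

*Lemma 3.* Along any sequence of these lists with $N\to\infty$, and for any margins $c\ge0$ with $E(c)=o(\sqrt N)$, the cut-off $K=K(c)$ satisfies

$$\liminf\sqrt N\,(FDR-\alpha)>0.$$

*Proof of Lemma 3.* Put $Q=M_K/T_K$, with $Q=0$ if $K=0$.

Since $G$ increases on block I, either $K\ge s$, or $K=0$ and $c>\alpha s$. In the latter case $FDP-\alpha\ge Q-c/s$. If $s\le K<n$, then $G_{K+1}<c$ gives $G_K<c+1$, and

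$$FDP-\alpha=Q-G_K/T_K\ge Q-(c+1)/s.$$

The case $K=n$ requires $G_n\ge0$, which has exponentially small probability by Hoeffding's inequality. In that case $G_n/T_n\le n/s=O(1)$. Therefore

$$FDR-\alpha\ge E(Q)-o(N^{-1/2}). \tag{S7}$$

We next locate $K$, using four facts.

1. By Kolmogorov's inequality, $\max_k|G_k-E(G_k)|=O_P(\sqrt N)$.
2. $G_{k_2}/\sqrt N$ has a nondegenerate centered normal limit.
3. $c=o_P(\sqrt N)$.
4. $\max_{k\ge k_2}(G_k-G_{k_2})=O_P(1)$, because the walk in block V has negative drift.

Let $k^*=k_2$ if $G_{k_2}>0$, and $k^*=k_1$ otherwise. By facts 2–4, the following holds with probability tending to 1. If $G_{k_2}>0$, then $G_{k_2}\ge c$ and so $K\ge k_2$. Otherwise, $G$ is negative throughout blocks IV and V. Fact 1 and the slopes in the table then give $K-k^*=O_P(\sqrt N)$.

Kolmogorov's inequality on windows of length $O(\sqrt N)$ around $k_1$ and $k_2$ gives $M_K-M_{k^*}=o_P(\sqrt N)$. Moreover, $T_{k_1}/N\to1/\alpha$ and $T_{k_2}/N\to3/\alpha$ in probability.

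By the central limit theorem, $(M_{k_1},M_{k_2},G_{k_2})/\sqrt N$ converges in distribution to a centered normal vector $(U_1,U_2,\Gamma)$. Thus $\sqrt NQ$ converges in distribution to

$$\alpha U_1\mathbb 1(\Gamma\le0)+\frac\alpha3U_2\mathbb 1(\Gamma>0).$$

Its mean converges as well, because $|\sqrt NQ|\le\sqrt N\max_k|M_k|/s$ is bounded in $L^2$ by Doob's inequality.

The covariance of $\xi_i$ and $\alpha t_i-w_i$ is $(1+\alpha)/2$ for a link with one incorrect peptide, and $(3+\alpha)/4$ for a link with two. Hence

$$\operatorname{Cov}(U_1,\Gamma)=1+\alpha,\qquad\operatorname{Cov}(U_2,\Gamma)=5+3\alpha.$$

Let $\sigma^2=\operatorname{Var}(\Gamma)>0$. For jointly normal centered variables, $E[U\mathbb 1(\Gamma>0)]=\operatorname{Cov}(U,\Gamma)/(\sigma\sqrt{2\pi})$. Therefore

$$\sqrt N\,E(Q)\to\frac{\alpha}{\sigma\sqrt{2\pi}}\left[\frac{5+3\alpha}{3}-(1+\alpha)\right]=\frac{2\alpha}{3\sigma\sqrt{2\pi}}>0.$$

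Together with Eq. (S7), this proves the lemma. ■

### ➢ Proof of Theorem 3

For general $\Delta$, build the list above with $n/\Delta$ links and repeat each link $\Delta$ times consecutively. Within a group of copies, $G$ is linear, and it increases if the link is TT. So the margin $c$ retains exactly the copies of the links that the margin $c/\Delta$ retains in the original list. The two FDPs are equal.

The guard in Eq. (4) does not change the conclusion when $\lambda\le1/3$. In blocks I and II of the original list there are no DD links, so $W_k\ge\lambda(k-T_k)$. At the end of block II, the mean of $W_k-\lambda(k-T_k)$ is $2N(1-\lambda)$, and all later mean increments are nonnegative. By Hoeffding's inequality and a union bound, $\widehat W_k=W_k$ for all $k$, except with probability exponentially small in $N$. By linearity within groups, the same holds in the repeated list.

If the theorem were false, there would be a sequence of these lists with $N\to\infty$, and margins with $E(c/\Delta)=o(\sqrt N)$, for which $FDR\le\alpha$. This contradicts Lemma 3. ■
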